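\documentclass[11pt, letterpaper]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amsthm, amssymb, mathtools}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\DeclareMathOperator{\re}{Re}

\title{\bfseries Sharp Bounds for Cumulants via Their Exponential Growth Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $X$ be a real random variable with moments of all orders, variance $\sigma^2$ and cumulants $\kappa_n$, and suppose that $\tau=\limsup_{n}|\kappa_n|^{1/n}$ is finite. We prove that
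\[
|\kappa_n|\le \sigma^2\tau^{\,n-2}\qquad\text{for every } n\ge3 .
\]
Thus the variance and a purely asymptotic quantity control each of these cumulants, with constant one. For $\tau>0$, equality at a single order characterizes the affine images of a Poisson variable (odd order) or of a difference of two independent Poisson variables (even order). The case $\tau=0$ is the theorem of Marcinkiewicz and Ostrovskii.

It follows that a law with $0<\tau<\infty$ satisfies Bennett's inequality with jump size $\tau$, and that its central moments are dominated by those of a scaled Poisson law, even when it is not infinitely divisible. The proof writes the variance as an integral of a nonnegative function, and bounds each higher cumulant by the integral of the same function against a smaller explicit kernel.
\end{abstract}

\section{Introduction}

Moments and cumulants determine each other, but they control each other's size in different ways. One absolute moment bounds the cumulant of the same order, with explicit constants given by Zhang \cite{Zhang}. No single cumulant of order $n\ge3$ bounds the $n$-th absolute moment, so the converse inequalities in \cite[Section 5]{Zhang} use the \emph{cumulant envelope}
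\[
\mathcal K_n(X)=\max_{1\le j\le n}|\kappa_j(X)|^{n/j}.
\]
For a centered variable with all moments finite, $\mathcal K_n(X)^{1/n}$ increases to $\sup_{j\ge2}|\kappa_j|^{1/j}$.

Which orders determine this supremum? At one end of the sequence $|\kappa_j|^{1/j}$ is the standard deviation $\sigma$. At the other is the growth rate $\tau=\limsup_j|\kappa_j|^{1/j}$, which is unaffected by any finite set of terms. For an arbitrary sequence of numbers, a term such as $\kappa_7$ could be enormous while $\sigma$ and $\tau$ both equal one. We show that this never happens for the cumulants of a real random variable: no intermediate term exceeds the larger of the two ends.

\paragraph{Related Work.}
Three lines of earlier work bear on the question.

\emph{Rigidity theorems} treat the case $\tau=0$. Marcinkiewicz \cite{Mar} showed that a law with finitely many nonzero cumulants is Gaussian or degenerate. Ostrovskii \cite{Ost}, confirming a conjecture of Linnik, reached the same conclusion from a growth condition equivalent to $\tau=0$. A shorter proof and a survey are in \cite{VOU}. These results rest on the ridge inequality $|\E[e^{(x+iy)X}]|\le\E[e^{xX}]$, which is also our starting point.

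\emph{Stability theorems} make this rigidity quantitative. Michelen and Sahasrabudhe \cite{MS} used the ridge inequality and a zero-free region to control the higher cumulants by the variance. Eremenko and Fryntov \cite{EF} generalized and shortened the argument by reflection in a strip. For a characteristic function without zeros in a strip of half-width $\Delta$, their proof gives $|\kappa_n|\le n!\,\sigma^2(C/\Delta)^{n-2}$, under a growth condition that excludes $0<\tau<\infty$. Dinh, Ghosh, Tran and Tran \cite{DGTT} need only a zero-free disk, and letting its radius tend to infinity in their Corollary 1.3 gives normal approximation with error $O(\tau/\sigma)$. These are the closest results known to us. Their constants are unspecified, and they do not identify extremal laws.

\emph{Infinitely divisible laws} suggest what the sharp answer should be. If the L\'evy measure $\nu$ is supported in $[-\tau,\tau]$, then $\kappa_n=\int s^n\,\nu(ds)$ for $n\ge3$, and $|\kappa_n|\le\sigma^2\tau^{n-2}$ is immediate. Bennett-type concentration is also well known for such laws \cite{Hou}. This reasoning needs $\nu\ge0$. It fails for quasi-infinitely divisible laws \cite{LPS}, whose L\'evy measures are signed, and some of these have finite $\tau$ (Example~\ref{ex:levy}).

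\paragraph{Our Contribution.}
Let $X$ be a real random variable with all moments finite and $\tau<\infty$. We assume no L\'evy--Khintchine representation, signed or otherwise.
\begin{enumerate}[label=(\roman*), topsep=2pt, itemsep=2pt, leftmargin=*]
\item \textbf{Sharp cumulant bound.} For every $n\ge3$,
\[
|\kappa_n|\le\sigma^2\tau^{n-2}.
\]
In particular, $\sup_{n\ge2}|\kappa_n|^{1/n}=\max\{\sigma,\tau\}$.

\item \textbf{Attainment.} If $\tau>0$, equality holds at an even order $n\ge4$ exactly when $X$ has the law of $\mu+\tau(N_1-N_2)$, with $N_1,N_2$ independent Poisson variables. At an odd order, one of the two must also vanish.

\item \textbf{Moments and tails.} If $\tau>0$, each central moment of $X$ is at most, in absolute value, that of $\tau$ times a Poisson variable of mean $\sigma^2/\tau^2$. Moreover, $X$ satisfies Bennett's inequality with parameters $\sigma^2$ and $\tau$.
\end{enumerate}
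We also give a non-effective approximate version of (i) for variables with finitely many moments.

For $n\le10$, one horizontal line in the ridge inequality suffices, and the short proof is close in spirit to the strip arguments of \cite{EF,MS}. The main work is to keep the constant one at all higher orders, for which we use an infinite lattice of lines.

\paragraph{Organization.}
Section~\ref{sec:prelim} collects the tools. Section~\ref{sec:main} states the main theorem and deduces it from a kernel inequality, which is proved in Section~\ref{sec:kernels}. Section~\ref{sec:equality} determines the cases of equality, and Section~\ref{sec:applications} gives the applications.

\section{Technical Preliminaries}
\label{sec:prelim}

\subsection{The Growth Rate and the Ridge Inequality}

Cumulants are defined by the formal identity $\sum_{n\ge0}\E[X^n]z^n/n!=\exp\bigl(\sum_{n\ge1}\kappa_nz^n/n!\bigr)$.

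\begin{definition}
For a real random variable $X$ with all moments finite, set
\[
\sigma^2\coloneqq\kappa_2,\qquad
\tau=\tau(X)\coloneqq\limsup_{n\to\infty}|\kappa_n|^{1/n},\qquad
K(z)\coloneqq\sum_{n\ge1}\kappa_n\frac{z^n}{n!}.
\]
\end{definition}

Note that $\tau(cX+d)=|c|\,\tau(X)$ for $c\ne0$.

\begin{lemma}
\label{lem:ridge}
If $\tau<\infty$, then $K$ is entire of exponential type $\tau$, we have $\E[e^{zX}]=e^{K(z)}$ on $\C$, and
\begin{equation}
\label{eq:ridge}
\re K(x+iy)\le K(x)\qquad(x,y\in\R).
\end{equation}
\end{lemma}

\begin{proof}
The first claim is the standard formula for exponential type in terms of derivatives at the origin. The moment series is the Taylor series of the entire function $e^K$, so it converges everywhere. By monotone convergence, $\E[\cosh tX]<\infty$ for all real $t$. Hence $\E[e^{zX}]$ is entire and equals $e^{K(z)}$. Taking logarithms in $|\E[e^{(x+iy)X}]|\le\E[e^{xX}]$ gives \eqref{eq:ridge}.
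\end{proof}

We use \eqref{eq:ridge} through the nonnegative functions
\[
r_k(x)\coloneqq\tfrac12\bigl(K(x)-\re K(x+2\pi ik)\bigr)\qquad(x\in\R,\ k=0,1,2,\dots).
\]

\subsection{Cumulants as a Linear Functional}

In this subsection we assume $\tau<1$. For $\phi(s)=\sum_j\phi_js^j$ holomorphic in the unit disk, put
\[
\langle\phi\rangle\coloneqq\sum_{j\ge1}\phi_j\kappa_j .
\]
This is the classical Borel--P\'olya representation of $K$: we have $\langle s^n\rangle=\kappa_n$ and $\langle e^{zs}\rangle=K(z)$. For a function $u:\R\to\C$ with $\int|u(x)|e^{\rho|x|}\,dx<\infty$ for all $\rho<1$, write $\widehat u(s)\coloneqq\int e^{sx}u(x)\,dx$. Integrals without limits are over $\R$.

\begin{lemma}
\label{lem:symbol}
If $\tau<1$, then for every such $u$ and every $k\ge0$,
\[
\bigl\langle\widehat u(s)\sin^2(\pi ks)\bigr\rangle=\int u(x)\,r_k(x)\,dx .
\]
\end{lemma}

\begin{proof}
Fix $\rho\in(\tau,1)$. Cauchy's estimates give
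\[
|\langle\phi\rangle|\le\Bigl(\sum_j|\kappa_j|\rho^{-j}\Bigr)\max_{|s|=\rho}|\phi(s)|.
\]
So $\langle\cdot\rangle$ commutes with integrals that converge absolutely in the supremum norm on $|s|\le\rho$. It remains to note that
\[
\bigl\langle e^{xs}\sin^2(\pi ks)\bigr\rangle
=\tfrac12K(x)-\tfrac14K(x+2\pi ik)-\tfrac14K(x-2\pi ik)=r_k(x).\qedhere
\]
\end{proof}

\subsection{The Logistic Kernel}

Let $\ell(x)=e^x/(1+e^x)^2$ be the logistic density, and let $G\coloneqq\ell*\ell$. This function is even and positive. The substitution $v=e^x$ gives $\widehat\ell(s)=\Gamma(1+s)\Gamma(1-s)$, and the convolution is an elementary integral:
\begin{equation}
\label{eq:G}
\widehat G(s)=\frac{\pi^2s^2}{\sin^2\pi s},\qquad
G(x)=\int_0^\infty\frac{e^xv\,dv}{(1+v)^2(v+e^x)^2}=\frac{e^x\bigl((x-2)e^x+x+2\bigr)}{(e^x-1)^3}.
\end{equation}

\begin{lemma}
\label{lem:G}
The kernel $G$ has the following properties.
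\begin{enumerate}[label=(\roman*), leftmargin=*]
\item For $1\le m\le8$, we have $|G^{(m)}|<G$ on $\R$.
\item For $x\ge0$, we have $e^xG(x)\ge\max\{x-2,\ (1+x)/6\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
With $t=\tanh(x/2)$, the ratios $\ell^{(j)}/\ell$ for $j=1,2,3,4$ are
\[
-t,\qquad \tfrac12(3t^2-1),\qquad 2t-3t^3,\qquad 1-\tfrac{15}2t^2(1-t^2).
\]
Each has absolute value less than one for $0<|t|<1$. Write $m=j+j'$ with $0\le j,j'\le4$. Then $G^{(m)}=\ell^{(j)}*\ell^{(j')}$, which gives (i).

For (ii), the function $e^xG(x)$ is convex, because its second derivative is $e^x\,(\ell+\ell')*(\ell+\ell')$ and $\ell+\ell'\ge0$. It therefore lies above its tangent at $0$ and above its asymptote at $+\infty$. Since $G(0)=1/6$ and $G'(0)=0$, the tangent is $(1+x)/6$. By \eqref{eq:G}, the asymptote is $x-2$.
\end{proof}

Since $\widehat{G^{(m)}}(s)=(-s)^m\widehat G(s)$, Lemma~\ref{lem:symbol} and \eqref{eq:G} show that for $\tau<1$,
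\begin{equation}
\label{eq:representation}
\pi^2\sigma^2=\int G\,r_1\,dx,\qquad
\pi^2\kappa_n=(-1)^n\int G^{(n-2)}\,r_1\,dx\quad(n\ge3).
\end{equation}

\subsection{Interpolation at the Integers}

We need the following classical formula; see Vaaler \cite[Theorem 9]{Vaa}.

\begin{lemma}
\label{lem:vaaler}
If $I$ is entire of exponential type at most $2\pi$ and square integrable on $\R$, then
\[
I(s)=\frac{\sin^2\pi s}{\pi^2}\sum_{l\in\Z}\left(\frac{I(l)}{(s-l)^2}+\frac{I'(l)}{s-l}\right)\qquad(s\in\C\setminus\Z).
\]
\end{lemma}

\section{Main Results: Sharp Bounds for Cumulants}
\label{sec:main}

\subsection{The Bound at Every Order}

\begin{theorem}
\label{thm:main}
Let $X$ be a real random variable with all moments finite and $\tau=\tau(X)<\infty$. Then
\[
|\kappa_n|\le\sigma^2\tau^{n-2}\qquad\text{for every }n\ge3 .
\]
\end{theorem}

The theorem follows by comparing the first identity in \eqref{eq:representation} with the next statement, which is proved in Section~\ref{sec:kernels}.

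\begin{proposition}
\label{prop:kernel}
For each $n\ge3$ there is a continuous function $G_n$, with $0\le G_n<G$ on $\R$, such that every $X$ with $\tau(X)<1$ satisfies
\[
\pi^2|\kappa_n|\le\int G_n\,r_1\,dx .
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $c>0$ satisfy $c\tau<1$. Applying \eqref{eq:representation} and Proposition~\ref{prop:kernel} to $cX$ gives
\begin{equation}
\label{eq:deficit}
\pi^2\bigl(c^2\sigma^2-c^n|\kappa_n|\bigr)\ge\frac12\int(G-G_n)(x)\,\bigl(K(cx)-\re K(cx+2\pi ic)\bigr)\,dx\ge0 .
\end{equation}
Hence $|\kappa_n|\le\sigma^2c^{2-n}$. Now let $1/c$ decrease to $\tau$.
\end{proof}

\subsection{A Maximum Principle for the Cumulant Envelope}

\begin{corollary}
\label{cor:envelope}
For every non-degenerate real random variable with all moments finite, the following identities hold in $[0,\infty]$:
\[
\sup_{n\ge2}|\kappa_n|^{1/n}=\max\{\sigma,\tau\},\qquad
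\sup_{n\ge3}\left(\frac{|\kappa_n|}{\sigma^2}\right)^{1/(n-2)}=\tau .
\]
\end{corollary}

\begin{proof}
Both sequences have upper limit $\tau$, and the first begins with $\sigma$. This gives the lower bounds and settles the case $\tau=\infty$. For $\tau<\infty$, the upper bounds follow from Theorem~\ref{thm:main}.
\end{proof}

\begin{example}[A law that is not infinitely divisible]
\label{ex:levy}
The following classical construction goes back to L\'evy; see \cite{Luk}. Let $Q(z)=1+2z-z^2+3z^3+3z^4$. The polynomials $Q^2$, $Q^3$ and $Q+Q^2/2$ have nonnegative coefficients, so $e^{Q(z)-8}$ is a probability generating function. The corresponding law has
\[
\kappa_n=2-2^n+3\cdot3^n+3\cdot4^n,\qquad\tau=4 .
\]
Its L\'evy measure has mass $-1$ at the point $2$, so the law is not infinitely divisible.
\end{example}

\section{Analysis of the Kernels}
\label{sec:kernels}

This section proves Proposition~\ref{prop:kernel}. Throughout, $\tau<1$.

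\subsection{Orders up to Ten}

For $3\le n\le10$, take $G_n=|G^{(n-2)}|$. The proposition then follows from \eqref{eq:representation} and Lemma~\ref{lem:G}(i).

\begin{remark}
This choice cannot work for all $n$. The function $G$ is the second derivative of $x/(e^x-1)$, so $G^{(n-2)}(0)$ is the $n$-th Bernoulli number. For $n=12$ its absolute value is $691/2730$, which exceeds $G(0)=1/6$.
\end{remark}

\subsection{Higher Orders: Gaussian Averages along the Lines}

From now on, fix $n\ge11$ and put $\delta=2\pi/\sqrt n$, so that $\delta<1.9$. We factor
\[
s^n=W(s)\,g(s),\qquad W(s)\coloneqq e^{n(s^2-1)/2},\qquad g(s)\coloneqq s^ne^{n(1-s^2)/2}.
\]
Here $W=\widehat w$ for the Gaussian weight
\begin{equation}
\label{eq:w}
w(x)\coloneqq\frac{e^{-n/2-x^2/(2n)}}{\sqrt{2\pi n}}=\frac{e^{-|x|}\,e^{-y^2/2}}{\sqrt{2\pi n}},
\qquad y=y(x)\coloneqq\frac{|x|-n}{\sqrt n}.
\end{equation}
We will replace $g$ by an interpolant $I$ for which $\langle WI\rangle$ involves only $r_1$. The error involves all the $r_k$, through the averages
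\[
a_k\coloneqq\int w\,r_k\,dx=\bigl\langle W(s)\sin^2(\pi ks)\bigr\rangle\ge0 .
\]
The next lemma shows that $a_1$ controls all of them.

\begin{lemma}
\label{lem:averages}
For $\eta\in\R$ and $k\ge1$,
\begin{equation}
\label{eq:shift}
\bigl|\bigl\langle W(s)e^{i\eta s}\sin^2(\pi ks)\bigr\rangle\bigr|\le e^{\eta^2/(2n)}a_k .
\end{equation}
Moreover,
\begin{equation}
\label{eq:sum}
\sum_{k\ge1}a_k\,e^{-\sqrt3\,\delta k}\le\frac{a_1}{\sqrt3\,\delta^3}.
\end{equation}
\end{lemma}

\begin{proof}
The Gaussian $w$ extends to an entire function. The transform of $x\mapsto w(x-i\eta)$ is $W(s)e^{i\eta s}$, and $|w(x-i\eta)|=e^{\eta^2/(2n)}w(x)$. So \eqref{eq:shift} follows from Lemma~\ref{lem:symbol} and $r_k\ge0$.

Next, multiply the identity
\[
\sin^2(\pi(k+1)s)+\sin^2(\pi(k-1)s)=2\sin^2(\pi s)+2\cos(2\pi s)\sin^2(\pi ks)
\]
by $W$, apply $\langle\cdot\rangle$, and use \eqref{eq:shift} with $\eta=\pm2\pi$. With $\Lambda=e^{\delta^2/2}$, this gives
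\[
a_{k+1}+a_{k-1}\le2a_1+2\Lambda a_k\qquad(k\ge1).
\]
Define $\gamma>0$ by $\cosh\gamma=\Lambda$, and let $\alpha_k=(\cosh k\gamma-1)/(\Lambda-1)$. Then $\alpha_0=0$, $\alpha_1=1$ and $\alpha_{k+1}+\alpha_{k-1}=2+2\Lambda\alpha_k$. The differences $e_k=a_1\alpha_k-a_k$ satisfy $e_0=e_1=0$ and
\[
e_{k+1}-e_k\ge e_k-e_{k-1}+2(\Lambda-1)e_k .
\]
By induction they are nondecreasing and nonnegative, so $a_k\le a_1\alpha_k$.

Put $\beta=\sqrt3\,\delta$ and $u=\delta^2/2<2$. We have
\[
\cosh\beta\ge1+3u+\tfrac32u^2+\tfrac3{10}u^3,\qquad
\Lambda=e^u\le1+u+\tfrac12u^2+\tfrac3{10}u^3 .
\]
The second bound holds because $(e^u-1-u-u^2/2)/u^3$ is increasing and equals $(e^2-5)/8<0.3$ at $u=2$. Hence $\cosh\beta-\Lambda\ge\delta^2(1+\delta^2/4)$, and in particular $\beta>\gamma$. Summing the recurrence for $\alpha_k$ against $e^{-\beta k}$, and using $t\coth t\le1+t^2/3$, we obtain
\[
\sum_{k\ge1}\alpha_ke^{-\beta k}=\frac{\coth(\beta/2)}{2(\cosh\beta-\Lambda)}
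\le\frac{(2/\beta)(1+\delta^2/4)}{2\delta^2(1+\delta^2/4)}=\frac1{\sqrt3\,\delta^3}.\qedhere
\]
\end{proof}

\subsection{Higher Orders: The Interpolation Error}

Write $g(s)=\int h(\xi)e^{i\xi s}\,d\xi$. The function $h$ is a polynomial times a Gaussian, so this formula holds for all $s\in\C$. Since $g$ is real on $\R$, the function $|h|$ is even. We first record two numerical estimates.

\begin{lemma}
\label{lem:integrals}
With $b=\sqrt{3/n}$,
\[
\int|h(\xi)|^2e^{2b\xi}\,d\xi\le\frac{0.483\,e^6}{\sqrt n},\qquad
\int_0^\infty e^{\min(\eta,2\pi)^2/n-2b\eta}\,d\eta\le0.388\sqrt n .
\]
\end{lemma}

\begin{proof}
Let $p_j=e^{-3}3^j/j!$. By Plancherel's theorem and the binomial theorem, the first integral equals
\begin{align*}
\frac1{2\pi}\int|g(s-ib)|^2\,ds
&=\frac{e^{n+3}}{2\pi\,n^{n+1/2}}\int(u^2+3)^ne^{-u^2}\,du\\
&=\frac{e^6}{2\pi}\cdot\frac{n!\,e^n}{n^{n+1/2}}\sum_{j=0}^np_j\,\frac{\Gamma(n-j+\frac12)}{(n-j)!}.
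\end{align*}
Stirling's bound gives $n!\,e^n/n^{n+1/2}\le\sqrt{2\pi}\,e^{1/(12n)}$. Also $\Gamma(m+\frac12)/m!\le(m+\frac14)^{-1/2}$, because the sequence $(m+\frac14)\,\Gamma(m+\frac12)^2/m!^2$ increases to $1$. By the Cauchy--Schwarz inequality, the first integral is therefore at most
\[
\frac{e^{6+1/132}}{\sqrt{2\pi n}}\Biggl(\sum_{j=0}^np_j\,\frac n{n-j+\frac14}\Biggr)^{1/2}.
\]
The fraction $n/(n-j+\frac14)$ is less than $1$ for $j=0$, and it decreases in $n$ for $j\ge1$. It is thus at most $44/(45-4j)$ for $1\le j\le11$, and at most $4j$ for $12\le j\le n$. The terms with $j=0,\dots,11$ are then bounded by
\[
.050,\ \ .161,\ \ .267,\ \ .299,\ \ .255,\ \ .178,\ \ .106,\ \ .056,\ \ .028,\ \ .014,\ \ .008,\ \ .010,
\]
and the rest contribute at most $12\sum_{j\ge11}p_j<0.004$. The total is less than $1.44$. The first estimate follows from $1.2\,e^{1/132}/\sqrt{2\pi}<0.483$.

In the second integral, substitute $\eta=\sqrt n\,u$ and use $\delta<1.9$. This bounds it by $\sqrt n\int_0^\infty e^{\min(u,1.9)^2-2\sqrt3u}\,du$. The part of the last integral over $[0,\sqrt3]$ equals
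\[
e^{-3}\int_0^{\sqrt3}e^{u^2}\,du=\sqrt3\sum_{j\ge0}\frac{p_j}{2j+1}<0.3642 .
\]
The remaining part is at most
\[
e^{1.9^2-3.8\sqrt3}\Bigl(1.9-\sqrt3+\frac1{2\sqrt3}\Bigr)<0.0235 .\qedhere
\]
\end{proof}

We now fold all frequencies of $g$ into $[-2\pi,2\pi]$. For $\xi=2\pi k+\eta$, with $k\ge0$ an integer and $0\le\eta<2\pi$, define
\[
A_\xi(s)\coloneqq(k+1)e^{i\eta s}-k\,e^{i(\eta-2\pi)s},\qquad A_{-\xi}(s)\coloneqq A_\xi(-s),
\]
and put $I(s)\coloneqq\int h(\xi)A_\xi(s)\,d\xi$.

\begin{lemma}
\label{lem:error}
The function $I$ is entire of exponential type at most $2\pi$ and square integrable on $\R$. It satisfies $I(l)=g(l)$ and $I'(l)=g'(l)$ for all $l\in\Z$. With $y$ as in \eqref{eq:w},
\[
\pi^2\bigl|\langle W(g-I)\rangle\bigr|\le0.638\,n\int e^{-|x|}e^{-y^2/2}\,r_1(x)\,dx .
\]
\end{lemma}

\begin{proof}
By the rapid decay of $h$, the function $I$ is the Fourier transform of a bounded function supported in $[-2\pi,2\pi]$. This proves the first assertion.

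Fix $\eta\in[0,2\pi)$, and for $k\in\Z$ let
\[
d_k=e^{i(\eta+2\pi k)s}-(k+1)e^{i\eta s}+k\,e^{i(\eta-2\pi)s}.
\]
Then $d_0=d_{-1}=0$. Symmetric second differences about the indices $0$ and $-1$ annihilate the terms that are affine in $k$, so
\[
d_k+d_{-k}=-4e^{i\eta s}\sin^2(\pi ks),\qquad
d_{k-2}+d_{-k}=-4e^{i(\eta-2\pi)s}\sin^2(\pi(k-1)s).
\]
Subtract these identities and iterate. For $\xi=2\pi k+\eta\ge0$ we get
\begin{equation}
\label{eq:fold}
e^{i\xi s}-A_\xi(s)=-4\sum_{j=1}^k(-1)^{k-j}e^{i\eta_js}\sin^2(\pi js),
\end{equation}
where $\eta_j=\eta$ if $k-j$ is even and $\eta_j=\eta-2\pi$ if $k-j$ is odd. In both cases $|\eta_j|\le\min(\xi-2\pi j,\,2\pi)$. For the frequency $-\xi$, replace $s$ by $-s$. The right side of \eqref{eq:fold} vanishes to second order at every integer, so $g-I$ does too.

Multiply \eqref{eq:fold} by $W$, apply $\langle\cdot\rangle$ and \eqref{eq:shift}, and integrate against $|h|$. Positive and negative frequencies give the same bound, so
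\[
\bigl|\langle W(g-I)\rangle\bigr|\le8\sum_{j\ge1}a_j\int_0^\infty|h(2\pi j+\eta)|\,e^{\min(\eta,2\pi)^2/(2n)}\,d\eta .
\]
By the Cauchy--Schwarz inequality and Lemma~\ref{lem:integrals}, the $j$-th integral is at most $e^3\sqrt{0.483\cdot0.388}\;e^{-2\pi bj}$. Since $2\pi b=\sqrt3\,\delta$, the estimate \eqref{eq:sum} yields
\[
\pi^2\bigl|\langle W(g-I)\rangle\bigr|
\le\frac{8\pi^2e^3\sqrt{0.483\cdot0.388}}{\sqrt3\,\delta^3}\,a_1
=\frac{e^3\sqrt{0.483\cdot0.388}}{\pi\sqrt{6\pi}}\;n\sqrt{2\pi n}\,a_1 .
\]
The last fraction is less than $0.638$, and \eqref{eq:w} completes the proof.
\end{proof}

\subsection{Higher Orders: The Interpolant}

Let $\Psi(y)\coloneqq\E[(y+Z)_+]$, where $Z$ is a standard normal variable.

\begin{lemma}
\label{lem:interpolant}
With $y$ as in \eqref{eq:w},
\[
\pi^2|\langle WI\rangle|\le\int e^{-|x|}\left(\sqrt n\,\Psi(y)+\frac{e^{-y^2/2}}{\sqrt{2\pi n}}+0.003\right)r_1(x)\,dx .
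\]
\end{lemma}

\begin{proof}
We have $g(0)=g'(0)=0$ and $g(-s)=(-1)^ng(s)$. Lemmas~\ref{lem:vaaler} and~\ref{lem:error} therefore give $\pi^2I(s)=\widehat v(s)\sin^2\pi s$ in the unit disk, where
\[
v(t)=\sum_{l\ge1}\bigl(g(l)\,t-g'(l)\bigr)e^{-lt},\qquad v(-t)=(-1)^nv(t)\qquad(t>0).
\]
Since $g(1)=1$ and $g'(1)=0$, the term $l=1$ is $te^{-t}$. For $l\ge2$ we have $|g'(l)|=n(l-1/l)g(l)\ge g(l)$, so the $l$-th term has absolute value at most $|g'(l)|(1+t)e^{-2t}\le|g'(l)|e^{-t}$. The sum
\[
\sum_{l\ge2}|g'(l)|=\sum_{l\ge2}n\,(l-1/l)\bigl(l\,e^{(1-l^2)/2}\bigr)^n
\]
decreases in $n$ for $n\ge11$. At $n=11$, its first term is below $0.0024$ and the others total less than $10^{-12}$. Hence
\[
|v(t)|\le(|t|+0.003)\,e^{-|t|}.
\]

By Lemma~\ref{lem:symbol}, $\pi^2\langle WI\rangle=\int(v*w)\,r_1\,dx$. Since $|v*w|$ is even, it suffices to bound it for $x\ge0$. The function $u\mapsto e^uw(u)$ is the normal density with mean $n$ and variance $n$, and $w$ decreases on $[0,\infty)$. Therefore
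\begin{gather*}
\int_0^\infty te^{-t}w(x-t)\,dt=e^{-x}\sqrt n\,\Psi(y),\qquad
\int_0^\infty te^{-t}w(x+t)\,dt\le w(x),\\
\int e^{-|t|}w(x-t)\,dt\le\int e^{-t}w(x-t)\,dt=e^{-x}.
\end{gather*}
These three estimates give the three terms in the statement.
\end{proof}

\subsection{Higher Orders: Comparison with the Logistic Kernel}

Define $G_n(x)\coloneqq e^{-|x|}T_n(|x|)$, where
\[
T_n(x)\coloneqq\sqrt n\,\Psi(y)+0.65\,n\,e^{-y^2/2}+0.003,\qquad y=\frac{x-n}{\sqrt n}\qquad(x\ge0).
\]
We have $\kappa_n=\langle WI\rangle+\langle W(g-I)\rangle$, and $1/\sqrt{2\pi n}\le0.011\,n$ for $n\ge11$. So Lemmas~\ref{lem:error} and~\ref{lem:interpolant} give $\pi^2|\kappa_n|\le\int G_n\,r_1\,dx$. By Lemma~\ref{lem:G}(ii), the next lemma shows that $G_n<G$, and this completes the proof of Proposition~\ref{prop:kernel}.

\begin{lemma}
For $n\ge11$ and $x\ge0$, we have $T_n(x)<L(x)\coloneqq\max\{x-2,\ (1+x)/6\}$.
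\end{lemma}

\begin{proof}
The function $\Psi$ is convex and $1$-Lipschitz, with $\Psi(0)<0.4$ and $\Psi(-1)<0.1$. For $y\le0$ it satisfies $\Psi(y)\le0.4\,e^{-y^2/2}$. Put
\[
D_n=0.35\,n-0.4\sqrt n-2.003,\qquad\text{so that}\qquad D_n\ge D_{11}>0.52 .
\]

\emph{Case $y\ge0$.} Here $\Psi(y)\le y+0.4$, so $x-2-T_n(x)\ge D_n>0$.

\emph{Case $y=-z$ with $0\le z\le1$.} Convexity of $\Psi$ gives $\Psi(-z)\le0.4-0.3z$. Convexity of $u\mapsto e^{-u/2}$ gives $0.65\,e^{-z^2/2}\le0.65-0.25z^2$. Hence
\[
x-2-T_n(x)\ge D_n-0.7\sqrt n\,z+0.25\,nz^2\ge D_n-0.49>0 .
\]

\emph{Case $y\le-1$.} On $[0,n-\sqrt n]$ the function $T_n$ is convex, and $L$ is affine on each side of $x=2.6$. It is enough to check the points $0$, $2.6$ and $n-\sqrt n$, and the previous case covers the last one. Since $e^{-y^2/2}\le e^{x-n/2}$,
\[
T_n(x)\le0.8\,n\,e^{x-n/2}+0.003\le8.8\,e^{x-5.5}+0.003 .
\]
Thus $T_n(0)<0.04<L(0)$ and $T_n(2.6)<0.49<0.6=L(2.6)$.
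\end{proof}

\section{Attainment of the Bound}
\label{sec:equality}

Below, $N_\lambda$ and $N'_{\lambda'}$ denote independent Poisson variables with means $\lambda,\lambda'\ge0$.

\begin{theorem}
\label{thm:equality}
Let $0<\tau(X)<\infty$ and $n\ge3$. Then $|\kappa_n|=\sigma^2\tau^{n-2}$ if and only if
\[
X\overset d=\mu+\tau\,(N_\lambda-N'_{\lambda'})
\]
for some $\mu\in\R$ and $\lambda,\lambda'\ge0$, with $\lambda\lambda'=0$ when $n$ is odd.
\end{theorem}

\begin{proof}
By scaling, assume $\tau=1$. Suppose that equality holds, and let $c\uparrow1$ in \eqref{eq:deficit}. Fatou's lemma gives $\int(G-G_n)\,r_1\,dx=0$. Since $G>G_n$ and $r_1$ is continuous and nonnegative, $r_1$ vanishes identically.

In particular $|\E[e^{2\pi iX}]|=1$, so $X$ takes values in a translate of $\Z$. Therefore $K'(z)=\E[Xe^{zX}]/\E[e^{zX}]$ has period $2\pi i$, and it has an expansion $\sum_{j\in\Z}b_je^{jz}$. Since $K'$ has exponential type $1$,
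\[
|b_j|\,e^{jx}\le\max_{0\le y\le2\pi}|K'(x+iy)|=O\bigl(e^{3|x|/2}\bigr)\qquad(x\to\pm\infty).
\]
This forces $b_j=0$ for $|j|\ge2$. Hence
\[
K(z)=\mu z+\lambda(e^z-1)+\lambda'(e^{-z}-1)
\]
with real coefficients. Convexity of $K$ on $\R$ gives $\lambda,\lambda'\ge0$, so $X$ has the stated form.

Every law of this form has $\sigma^2=\lambda+\lambda'$ and $\kappa_n=\lambda+(-1)^n\lambda'$. So equality always holds for even $n$, and it holds for odd $n$ exactly when $\lambda\lambda'=0$.
\end{proof}

In particular, for any prescribed $\sigma,\tau>0$, the variable $\tau N_{\sigma^2/\tau^2}$ attains the bound at all orders at once.

\section{Applications}
\label{sec:applications}

\subsection{Converse Bounds for Moments}

Let $\mathcal P_0(n)$ be the set of partitions of $\{1,\dots,n\}$ without singleton blocks, and let $B_n^{(0)}$ be its cardinality. Proposition 5.3 of \cite{Zhang} bounds the $n$-th central moment by $B_n^{(0)}\mathcal K_n(X)$. When $\tau$ is finite, there is a bound that requires no knowledge of $\kappa_3,\dots,\kappa_n$.

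\begin{corollary}
\label{cor:moments}
Let $0<\tau(X)<\infty$ and $\lambda=\sigma^2/\tau^2$. For every $n\ge2$,
\[
\bigl|\E[(X-\E[X])^n]\bigr|\le\tau^n\,\E[(N_\lambda-\lambda)^n]\le B_n^{(0)}\max\{\sigma,\tau\}^n .
\]
The first inequality is an equality for $X=\tau N_\lambda$.
\end{corollary}

\begin{proof}
The $n$-th central moment equals $\sum_{P\in\mathcal P_0(n)}\prod_{B\in P}\kappa_{|B|}$. For $j\ge2$, Theorem~\ref{thm:main} bounds $|\kappa_j|$ by $\sigma^2\tau^{j-2}$. This number is the $j$-th cumulant of $\tau N_\lambda$, and it is at most $\max\{\sigma,\tau\}^j$.
\end{proof}

\subsection{Bennett's Inequality}

Bennett \cite{Ben} proved the following tail bound for sums of independent centered variables bounded by $\tau$. It holds unchanged when $\tau$ is only the growth rate of the cumulants.

\begin{corollary}
\label{cor:bennett}
Let $0<\tau(X)<\infty$ and $H(u)=(1+u)\log(1+u)-u$. For every $x\ge0$,
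\[
\Prob(X-\E[X]\ge x)\le\exp\left(-\frac{\sigma^2}{\tau^2}\,H\Bigl(\frac{\tau x}{\sigma^2}\Bigr)\right).
\]
The same bound holds for the lower tail.
\end{corollary}

\begin{proof}
Summing the bounds of Theorem~\ref{thm:main} gives $K(t)-\kappa_1t\le\sigma^2\tau^{-2}(e^{\tau t}-1-\tau t)$ for $t\ge0$. Apply Markov's inequality to $e^{t(X-\E[X])}$ with $t=\tau^{-1}\log(1+\tau x/\sigma^2)$. For the lower tail, replace $X$ by $-X$.
\end{proof}

\subsection{Finitely Many Moments}

A sufficiently long window of high-order cumulants already controls a cumulant of lower order. The constant $C$ in the hypothesis below does not appear in the conclusion.

\begin{corollary}
\label{cor:window}
Fix integers $n,N\ge3$ and numbers $C,b,\varepsilon>0$. There is an integer $N'\ge\max\{n,N\}$ with the following property. If $X$ has variance one, $\E[|X|^{N'}]<\infty$, and $|\kappa_j|\le Cb^j$ for $N\le j\le N'$, then
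\[
|\kappa_n|\le b^{n-2}+\varepsilon .
\]
\end{corollary}

\begin{proof}
Otherwise there are centered counterexamples $X_i$ with $N'_i\to\infty$. Put
\[
c_i=\max_{2\le j<N}|\kappa_j(X_i)|^{1/j}\ge1,\qquad Y_i=X_i/c_i .
\]
At each fixed order, the cumulants of $Y_i$ are defined and bounded for large $i$, and hence so are the moments. Along a subsequence, $Y_i$ converges in law, with all moments, to a variable $Y$, and $1/c_i$ converges to some $\theta\in[0,1]$.

The limit has variance $\theta^2$ and $\tau(Y)\le\theta b$. It also satisfies $\max_{2\le j<N}|\kappa_j(Y)|^{1/j}=1$, so it is non-degenerate and $\theta>0$. Theorem~\ref{thm:main} gives $|\kappa_n(Y)|\le\theta^nb^{n-2}$. But the choice of the $X_i$ gives $|\kappa_n(Y)|\ge\theta^n(b^{n-2}+\varepsilon)$, a contradiction.
\end{proof}

\section{Discussion and Conclusion}

Among all laws with given variance and given growth rate $0<\tau<\infty$, a scaled Poisson law maximizes the absolute value of every cumulant of order at least three, and of every central moment.

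\paragraph{The Role of the Lattice.}
The extremal laws explain the choice of lines in the proof. For $K(z)=e^z-1$, the ridge inequality is an equality only when $y\in2\pi\Z$. A sharp bound obtained by adding up ridge inequalities can therefore put weight only on those lines.

\paragraph{A Pointwise Bernstein Inequality.}
The proof of Theorem~\ref{thm:main} uses the random variable only through Lemma~\ref{lem:ridge}. It applies to any entire function $K$ of exponential type $\tau$ that is real on $\R$ and satisfies \eqref{eq:ridge}, and these conditions are preserved by real translations. Every such function therefore satisfies
\[
|K^{(n)}(x)|\le\tau^{n-2}K''(x)\qquad(x\in\R,\ n\ge3).
\]
This has the form of Bernstein's inequality for $K''$, with values at a point in place of suprema.

\paragraph{Concluding Remarks.}
The hypothesis $\tau<\infty$ is restrictive, since it forces the moment generating function to be entire and zero-free. Corollary~\ref{cor:window} removes it at the cost of an error $\varepsilon$, but the proof gives no estimate for $N'$. We leave the required length of the window open.

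\end{document}
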